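\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{example}{Example}
\newcommand{\gR}{\gamma_{\mathtt R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title{The end of an optimal alignment of related sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the longest common subsequence (LCS) of two sequences of length $n$ that descend from an i.i.d.\ ancestor by mutations and deletions. We assume that deletions have positive probability and that the limiting LCS rate is larger than for independent sequences. We show that the optimal alignments leave the ancestral correspondence at a distance of order $\sqrt n$ from the end. As a result, the length of the LCS has a skew-normal limit law. Moreover, the Hausdorff distance $h$ between the highest and the lowest optimal alignment satisfies $P(h>r)\ge r^{-C}$ for large $n$ and $\ln n\le r\le n^{1/C}$. This disproves a conjecture of Lember, Matzinger and Vollmer. The same tail bound holds for two independent i.i.d.\ sequences with any common nondegenerate law on a finite alphabet, which proves another of their conjectures. We do not determine the typical size of $h$.
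\end{abstract}

\section{Introduction}

Let $X=X_1\ldots X_n$ and $Y=Y_1\ldots Y_n$ be words over a finite alphabet $\mathcal A$, and let $L_n$ be the length of their longest common subsequence (LCS). An \emph{alignment} is a sequence of pairs $(i,j)$ with $X_i=Y_j$ that increases strictly in both coordinates. It is \emph{optimal} if it has $L_n$ pairs. Drawn in the plane, all optimal alignments lie between two of them, the highest and the lowest. Lember, Matzinger and Vollmer \cite{LMV} proposed the distance between these \emph{extremal alignments} as an indicator of common descent.

In their model of \emph{related} sequences, each letter of an i.i.d.\ ancestor sequence mutates according to a fixed transition matrix. It is then passed to $X$ with probability $p$ and deleted otherwise. The sequence $Y$ comes from the same ancestor by the same rule, with independent mutations and deletions. Both sequences are cut after $n$ letters. Each of them is i.i.d., with the same letter law $\nu$. We always assume that $\nu$ charges every letter and that $K:=|\mathcal A|\ge2$. The ratio $L_n/n$ converges to a constant $\gR$ \cite[Proposition 4.1]{LMV}. For independent sequences with law $\nu$, the limit is the Chv\'atal--Sankoff constant $\gamma$ \cite{CS}.

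Let $h$ be the Hausdorff distance between the extremal alignments, in the maximum norm. Given $\alpha_n\in(0,1)$, the \emph{restricted} distance $h_o\le h$ is the largest distance from a pair $(i,j)$ of one extremal alignment with $i\le n(1-\alpha_n)$ to the other extremal alignment. Under an entropy condition on $\gR$, and with $\alpha_n$ of order $\sqrt{\ln n/n}$, Theorem 1.1 of \cite{LMV} gives constants $C,D$ such that
\begin{equation}\label{log}
P(h_o>C\ln n)\le Dn^{-2}
\end{equation}
for large $n$. The authors conjecture that \eqref{log} also holds for $h$, and that it fails for independent sequences.

In this paper we ask what the optimal alignments do in the part that $h_o$ leaves out. The letters with a common ancestor lie along a random walk $\Gamma$ in the plane. If $p<1$, this walk misses the corner $(n,n)$ by a distance $d$ of order $\sqrt n$. The last $d$ letters of one sequence then have no relatives in the other, and an alignment can use them only by leaving $\Gamma$ early.

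\begin{example}
Let the ancestor be TTACAGGCT and let $n=7$. Suppose that $Y$ loses the first two letters, so $Y=\text{ACAGGCT}$. Suppose that $X$ loses nothing but GG mutates to CT, so $X=\text{TTACACT}$. The related pairs are $(3,1),\ldots,(7,5)$, and $d=2$. Up to the point $(7,5)$, the LCS is ACA. The LCS of the whole words is ACACT. Its alignment leaves the related pairs after $(5,3)$ and ends with $(6,6),(7,7)$.
\end{example}

We show that leaving early is the rule. The final piece of an optimal alignment is thus an alignment of unrelated words, with length of order $\sqrt n$. This piece changes the limit law of $L_n$, and it makes \eqref{log} false for $h$.

\subsection{The organization of the paper and the main results}

\subsubsection{The main results}

For $u,v\ge0$, let $g(u,v)$ be the limit of $n^{-1}$ times the mean LCS length of two \emph{independent} words with law $\nu$ and lengths $\lfloor un\rfloor$ and $\lfloor vn\rfloor$. Thus $g(1,1)=\gamma$. Our assumption on related sequences is
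\begin{equation}\label{ass}
0<p<1\qquad\text{and}\qquad\gR>\gamma .
\end{equation}
The entropy condition of \cite{LMV} implies $\gR>\gamma$ (see Section \ref{sec:rel}). Put
\begin{equation}\label{beta}
\beta:=\max_{a>1}\frac{g(1,a)-\gR}{a-1}.
\end{equation}
This is the slope of the tangent from the point $(1,\gR)$ to the curve $g(1,\cdot)$. It turns out to be the gain per letter without a relative.

\begin{theorem}\label{thm:law}
Let $X$ and $Y$ be related and assume \eqref{ass}. Then $0<\beta<\gamma/2$, and there is $\sigma>0$ such that
\[
\frac{L_n-\gR n}{\sqrt n}\ \Longrightarrow\ \sigma\zeta_1-(\gR-2\beta)\sqrt{\frac{1-p}{2}}\;|\zeta_2|,
\]
where $\zeta_1,\zeta_2$ are independent standard normal variables. All moments converge. In particular,
\[
EL_n=\gR n-(\gR-2\beta)\sqrt{(1-p)n/\pi}+o(\sqrt n).
\]
\end{theorem}

\begin{theorem}\label{thm:rel}
Let $X$ and $Y$ be related and assume \eqref{ass}. Let $\alpha_n=o(n^{-1/2})$. There is $C<\infty$ such that, for large $n$,
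\begin{equation}\label{tail}
P(h>r)\ge P(h_o>r)\ge r^{-C}\qquad\text{whenever }\ln n\le r\le n^{1/C}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:ind}
Let $X$ and $Y$ be independent i.i.d.\ sequences with law $\nu$, and let $\alpha_n\to0$. Then there is $C<\infty$ such that \eqref{tail} holds for large $n$.
\end{theorem}

For $r$ a multiple of $\ln n$, the bound \eqref{tail} is a power of $1/\ln n$, far above $n^{-2}$. So the first conjecture above is false for every model of \cite[Theorem 1.1]{LMV} with $p<1$, and the cut-off $\alpha_n$ used there is optimal up to the factor $\sqrt{\ln n}$. (For $p=1$ the conjecture holds, by \cite[Theorem 1.3]{LMV}.) The second conjecture is true for every $\nu$, including fair binary letters. Note that \eqref{tail} is a tail bound, with an exponent that we do not optimize. We do not prove that $h$ is typically a power of $n$.

\subsubsection{Earlier work and the plan of the proofs}

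Hwa and L\"assig \cite{HL} described similarity detection as the pinning of a path to $\Gamma$. Rigorous localization results are in \cite{LMV} and, for edit distance with small error rates, in Ganesh and Sy \cite{GS}. For independent sequences, the closest result is that of Amsalu, Matzinger and Popov \cite{AMP}. They give a polynomial lower bound for the probability that the optimal alignment is macroscopically non-unique. Two alignments can, however, differ on a long stretch while staying close. The later paper \cite{HLM} records that growth of the distance faster than $\ln n$ had been seen only in simulations.

Sections \ref{sec:prel} and \ref{sec:ind} collect facts about paths and about $g$. Section \ref{sec:rel} describes the end of the optimal alignments and proves Theorem \ref{thm:law}. Section \ref{sec:tail} proves the other two theorems, by the following argument.

If all optimal alignments were almost always close to each other, an optimal path would move in small steps when letters are moved one at a time. Sliding a block of letters would then produce many parallel optimal paths. We show that the position of such a path is known in advance, up to a short list of candidates. The key lemma (Lemma \ref{key}) uses this to plant many short perfect matches along the path without making the word atypical. The improved path attracts its neighbors, so the sliding path has to jump.

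Measure-preserving changes of letters were used to study uniqueness by Hauser and Matzinger \cite{HaM}. The idea that nearby geodesics attract each other is from Dembin, Elboim and Peled \cite{DEP}. Their argument, like the recent proofs that limit shapes have no corners (see \cite{JRS} and the work cited there), perturbs independent weights in a region of the plane. That is not available here, since one letter affects a whole row. The key lemma takes its place. We need no differentiability or curvature of $g$ in the directions that the paths follow.

\section{Preliminaries}\label{sec:prel}

We write $L(x;y)$ for the LCS length of two words, and $x_{(i,i']}=x_{i+1}\ldots x_{i'}$. The $\ell^1$ norm is $|\cdot|$, and distances are $\ell^1$ distances except in $h$ and $h_o$. The constants $c,C\in(0,\infty)$ may depend on the model and change from line to line.

A \emph{path} has steps $(1,0)$ and $(0,1)$, and may step from $(i-1,j-1)$ to $(i,j)$ when $x_i=y_j$. Its \emph{score} is its number of diagonal steps. The largest score from $z$ to $z'$ is denoted by $L(z,z')$. It is the LCS length of the corresponding subwords, and a path that attains it is a \emph{geodesic}. A point is \emph{optimal} if it lies on a geodesic from the origin to the opposite corner. \emph{Row} $j$ is the set of points with second coordinate $j$. If a letter of $y$ is deleted, the two rows next to it merge, so each row for $y$ corresponds to a row for the shorter word.

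Part (a) of the next lemma is the basis of semi-local string comparison; see Tiskin \cite{T}.

\begin{lemma}\label{cross}
Let $x$ and $y$ be words.
\begin{enumerate}
\item[(a)] Put $F(a,i)=L(x_{(a,i]};y)$ for $a\le i$, and $F(a,i)=i-a$ for $a>i$. Then the function $i\mapsto F(a,i)-F(a+1,i)$ is nonincreasing with values in $\{0,1\}$. In particular, it has at most one jump.
\item[(b)] If $e$ is a letter and $L(x;ey)=L(x;y)$, then $L(x';eyy')=L(x';yy')$ for every prefix $x'$ of $x$ and every word $y'$.
\item[(c)] Let $\hat y$ be $y$ with one letter deleted. Corresponding rows for $(x,y)$ and $(x,\hat y)$ contain optimal points with the same first coordinate.
\end{enumerate}
\end{lemma}

\begin{proof}
Two paths that cross share a vertex, where their tails can be exchanged.

(a) The function equals $1$ for $i\le a$. For $i>a$, the exchange gives $F(a,i+1)+F(a+1,i)\le F(a,i)+F(a+1,i+1)$.

(b) The exchange gives $L(x';ey)+L(x;y)\le L(x;ey)+L(x';y)$. This proves the claim for empty $y'$. In general, split the paths at the row where $y'$ begins.

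(c) If $L(x;y)=L(x;\hat y)$, insert a vertical step into a geodesic for $\hat y$. Otherwise every geodesic for $y$ matches the deleted letter, and making that step horizontal gives a geodesic for $\hat y$.
\end{proof}

We next pass from optimal points to extremal alignments. Let $(i^h_t,j^h_t)$ and $(i^l_t,j^l_t)$ be the $t$th pairs of the highest and the lowest alignment. We use two facts from \cite[Section 2]{LMV}. First, the $t$th pair of any optimal alignment lies in $[i_t^h,i_t^l]\times[j_t^l,j_t^h]$. Second, the letter $Y_{j^h_t}$ does not occur in $Y$ strictly between $j^h_t$ and $j^h_{t+1}$, and $X_{i^h_{t+1}}$ does not occur in $X$ strictly between $i^h_t$ and $i^h_{t+1}$. The same holds for the lowest alignment with $X$ and $Y$ exchanged.

\begin{lemma}\label{haus}
Suppose that any $M$ consecutive letters of $X$, or of $Y$, contain the whole alphabet. Let $(i,j)$ and $(i',j)$ be optimal points in $[M,n-M]^2$ with $i'-i\ge r\ge8M$ and $i+M\le n(1-\alpha_n)$. Then $h_o\ge r/(4M)$.
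\end{lemma}

\begin{proof}
By the second fact, consecutive pairs of an extremal alignment differ by at most $M$ in each coordinate. A geodesic through $(i,j)$ has $t\ge1$ matches before this point and at least one after it. By the first fact, $i^h_t\le i$ and $j^h_{t+1}>j$. Hence $i^h_{t+1}\le i+M$. In the same way, there is $t'$ with $j^l_{t'}\le j$ and $i^l_{t'}>i'-M$.

A pair of the lowest alignment with index at least $t'-r/(4M)$ has first coordinate above $i'-M-r/4\ge i^h_{t+1}+r/2$. A pair with a smaller index has second coordinate below $j^h_{t+1}-r/(4M)$.
\end{proof}

\section{Independent sequences}\label{sec:ind}

In this section $X$ and $Y$ are independent, and $f(u,v):=EL(X_{(0,u]};Y_{(0,v]})$. By superadditivity, $g$ is concave and homogeneous, and $f\le g$. The function $g$ is also symmetric, nondecreasing and $1$-Lipschitz. Hence $g(u,v)\le\gamma(u+v)/2$. For $u=v$, the rate in the next lemma is due to Alexander \cite{A}.

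\begin{lemma}\label{rate}
The function $f$ is concave in each variable. If $s=u+v\ge2$, then $f(u,v)\ge g(u,v)-C\sqrt{s\ln s}$.
\end{lemma}

\begin{proof}
Concavity follows by taking expectations in Lemma \ref{cross}(a). Now cut a $ku\times kv$ rectangle into $k$ strips of height $v$. The LCS length is a maximum, over at most $\binom{ku+k}{k}\le(\mathrm e(u+1))^k$ partitions of $X_{(0,ku]}$, of a sum of $k$ LCS lengths. By concavity each sum has mean at most $kf(u,v)$. It is a function of $ks$ letters with differences at most $1$. McDiarmid's inequality gives $f(ku,kv)\le kf(u,v)+Ck\sqrt{s\ln s}$. Divide by $k$ and let $k\to\infty$.
\end{proof}

By Lemma \ref{rate} and McDiarmid's inequality, with probability at least $1-n^{-2}$,
\begin{equation}\label{unif}
|L(z,z')-g(z'-z)|\le C\sqrt{|z'-z|\ln n}\qquad\text{for all }z\le z'\text{ in }[0,n]^2 .
\end{equation}

\begin{lemma}\label{edge}
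For $u>0$, we have $g(u,1)<u\wedge1$ if and only if $1/K<u<K$. The function $g(\cdot,1)$ has derivative $0$ at $K$.

Moreover, for every compact $\mathcal C\subset(1/K,K)$ there is $\delta\in(0,1)$ with the following property. Let $\lambda\ge g$ be linear, with $\lambda(u_0,1)=g(u_0,1)$ for some $u_0\in\mathcal C$. Then each $u\ge0$ satisfies at least one of
\begin{align}
\lambda(u,1)&\ge g(u,1)+\delta(1+u),\label{altA}\\
u\wedge1&\ge g(u,1)+\delta.\label{altB}
\end{align}
\end{lemma}

\begin{proof}
Embed $Y$ greedily in $X$. The numbers of letters of $X$ used for the successive letters of $Y$ are i.i.d., with mean $K$ and exponential tails. So $g(u,1)=1$ for $u\ge K$. For $u<K$ and small $\eps$, a given subsequence of $(1-\eps)n$ letters of $Y_{(0,n]}$ embeds in $un$ letters with probability at most $\mathrm e^{-cn}$, with $c$ independent of $\eps$. A union bound gives $g(u,1)<1$. Symmetry completes the first claim.

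Now call two letters $0$ and $1$, and embed $Y$ in blocks of $k$ letters, with one change. If the block is $10^{k-1}$ and the next $k-1$ letters of $X$ are zeros, drop the $1$ and match the zeros. This happens with some probability $\theta>0$. It loses one match and saves at least $k$ letters of $X$. The rule reads no letter of $X$ beyond those it uses, so the blocks are still i.i.d. Hence $g(K-\theta,1)\ge1-\theta/k$. By concavity, the left derivative at $K$ is at most $1/k$, for every $k$.

If $\lambda$ touched $g$ at $(1,0)$, or at $(u,1)$ with $u\ge K$, then $\lambda(\cdot,1)$ would be a constant not less than $1$. This is impossible, since $g(u_0,1)<1$. By symmetry, $\lambda>g$ in every direction where $g(u,v)=u\wedge v$. The directions and the admissible $\lambda$ form compact sets, which gives $\delta$.
\end{proof}

The numbers $u$ that satisfy \eqref{altB} again form a compact subset of $(1/K,K)$.

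\section{Related sequences: the ancestral path and the limit law}\label{sec:rel}

\subsection{The ancestral path}

Discard the ancestors that are deleted from both sequences. Let $z_k$ be the pair of numbers of letters that the first $k$ remaining ancestors pass to $X$ and to $Y$. Then $\Gamma=(z_k)_{k\ge0}$ is a random walk. With $\mu=1/(2-p)$, its step is $(1,1)$ with probability $p\mu$, and $(1,0)$ or $(0,1)$ with probability $(1-p)\mu$ each. The mean step is $(\mu,\mu)$. Given $\Gamma$, the two subwords of a rectangle that misses $\Gamma$ are independent and i.i.d.

In particular $\gR\ge\gamma$, as one sees from a chain of squares of side $\eps n$ placed $2\eps n$ above the diagonal. The left side of the entropy condition in \cite[Theorem 1.1]{LMV} must be negative. If $\gR=\gamma$, it is at least the quantity shown to be nonnegative in \cite[Theorem 3.1]{LMV}. So that condition implies $\gR>\gamma$.

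In the rest of this section we assume \eqref{ass}. Then $\gR<1$. Indeed, typically at least $cn$ letters of $Y$ have no relative in $X$, so that given $\Gamma$ and $X$, each value of $Y$ has probability at most $\mathrm e^{-cn}$. On the other hand, at most $\binom{n}{\eps n}^2K^{\eps n}$ words have a common subsequence of length $(1-\eps)n$ with $X$.

Since $g(1,K)=1$ and $g(1,a)\le\gamma(1+a)/2$, the maximum in \eqref{beta} is attained, and $0<\beta<\gamma/2$. The linear function
\[
\lambda_+(u,v):=\gR u+\beta(v-u)
\]
dominates $g$. For $v\ge u$ this is the definition of $\beta$, and for $v<u$ it follows from $\lambda_+(u,v)\ge\lambda_+(v,u)$. It touches $g$ at $(1,a)$, where $a$ is a maximizer in \eqref{beta}. As $\beta>0$, Lemma \ref{edge} gives $1<a<K$.

Let $\Lambda_{k,l}:=L(z_k,z_l)$. This is a superadditive function of i.i.d.\ ancestors, and changing one ancestor changes it by at most $2$. By \cite[Proposition 4.1]{LMV} and the law of large numbers for $\Gamma$, we have $E\Lambda_{0,k}/k\to\mu\gR$. The next lemma is a block argument of the kind used in \cite{HoM}.

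\begin{lemma}\label{block}
For every $\eps>0$ there are a constant $b$ and random variables $R_k\ge b/\eps$, with exponential tails uniformly in $k$, such that the following hold for all $s\ge R_k$.
\begin{enumerate}
\item[(i)] If $z_j\le z_l$ are within $s$ of $z_k$, then
$|z_l-z_j-(l-j)(\mu,\mu)|+|\Lambda_{j,l}-\mu\gR(l-j)|\le\eps s$.
\item[(ii)] Let $v,v'$ be within $s$ of $z_k$. A path from $v$ to $v'$ whose inner vertices are farther than $b$ from $\Gamma$ has score at most $g(v'-v)+\eps s$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to show that, for a given large $s$, each statement fails with probability exponentially small in $s$. For (i), use McDiarmid's inequality and a union bound over $j,l\in[k-s,k+s]$.

For (ii), condition on $\Gamma$. Remove the first and last step of the path, and cut the rest into pieces of $\ell^1$ length $b-1$ or $b$, the last possibly shorter. The pieces span a chain of rectangles that miss $\Gamma$. For a fixed chain of this kind, the sum of the LCS lengths has mean at most $g(v'-v)$. It depends on at most $2s$ independent ancestors, with differences at most $2$. So it exceeds its mean by $\eps s/2$ with probability at most $\mathrm e^{-c\eps^2s}$. The number of choices of endpoints and chains is at most $Cs^4\exp(Cs\ln b/b)$. Take $b$ large.
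\end{proof}

In expressions $C\eps s$ and $C\eps d$ below, the constant $C$ does not depend on $\eps$. Note that $b\le\eps s$.

\begin{lemma}\label{pin}
For a sufficiently small fixed $\eps$, the variables $R_k$ have the following properties.
\begin{enumerate}
\item[(a)] $0\le\Lambda_{j,l}-\Lambda_{j,k}-\Lambda_{k,l}\le CR_k$ for all $j\le k\le l$.
\item[(b)] If $J\ge R_0$, then $L((J,0),z_l)<\Lambda_{0,l}$ whenever $z_l\ge(J,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a geodesic from $z_j$ to $z_l$. Let $v$ be its last vertex within $b$ of some $z_{j'}$ with $j'\le k$. Let $v'$ be its first vertex from $v$ on that is within $b$ of some $z_{l'}$ with $l'\ge k$. With $s=R_k+2(l'-j')+b$, Lemma \ref{block} gives
\[
\mu\gR(l'-j')-\eps s\le\Lambda_{j',l'}\le L(v,v')+2b\le\mu\gamma(l'-j')+C\eps s.
\]
For small $\eps$ this forces $l'-j'\le R_k$. So the geodesic passes within $CR_k$ of $z_k$, which proves (a).

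(b) Let $v'$ be the first vertex of a geodesic from $(J,0)$ to $z_l$ that is within $b$ of some $z_{l'}$. With $s=2J+2l'$,
\[
L((J,0),v')\le\mu\gamma l'-\gamma J/2+C\eps s<\mu\gR l'-C\eps s\le L(0,v').\qedhere
\]
\end{proof}

\subsection{The end of the optimal alignments}

Let $\tau$ be the first $k$ for which a coordinate of $z_k$ equals $n$, and let $d:=|(n,n)-z_\tau|$.

\begin{proposition}\label{end}
Fix $\eps>0$. With probability $1-O(n^{-2})$,
\begin{equation}\label{gain}
|L_n-\Lambda_{0,\tau}-\beta d|\le\eps d+n^{1/4},
\end{equation}
and the following hold if $d\ge n^{1/4}$.
\begin{enumerate}
\item[(a)] No optimal point of $\Gamma$ is within $\beta d$ of $z_\tau$.
\item[(b)] If $z_\tau=(n,n-d)$, then every optimal point $z$ in a row $j\ge n-d/2$ satisfies
$(\lambda_+-g)((n,n)-z)\le\eps d$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may take $\eps$ small and prove the bounds with $C\eps$. For $d<n^{1/4}$, \eqref{gain} is trivial. By symmetry, let $z_\tau=(n,n-d)$. Outside an event of probability $O(n^{-2})$, we have $d\le n^{2/3}$ and $\max_{k\le2n}R_k=O(\ln n)$, and the increments of $\Gamma$ over $l$ steps, up to time $3n$, are within $C\sqrt{l\ln n}$ of their means.

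\emph{Lower bound.} Let $a$ attain \eqref{beta}. Put $t=d/(a-1)$ and $j=\tau-\lfloor t/\mu\rfloor$. Cover the segment from $z_\tau-(t,t)$ to $(n,n)$ by a chain of $M$ rectangles of size $(t/M)\times(at/M)$, where $M$ is a large constant. Near this segment, $\Gamma$ is within $o(d)$ of the line of slope $1$ through $z_\tau$. So only the first $a/(a-1)$ rectangles can meet $\Gamma$. Condition on $\Gamma$ and apply \eqref{unif} to the others. With probability $1-O(n^{-2})$ we get $L_n\ge\Lambda_{0,j}+g(t,at)-\eps d$. By Lemmas \ref{block} and \ref{pin}(a), $\Lambda_{0,j}\ge\Lambda_{0,\tau}-\gR t-C\eps d$. Hence $L_n\ge\Lambda_{0,\tau}+\beta d-C\eps d$.

\emph{Upper bound.} Take any geodesic from $0$ to $(n,n)$. Let $v$ be its last vertex within $b$ of $\Gamma$, say within $b$ of $z_j$. Now put $t=\mu|\tau-j|$ and $s=2|\tau-j|+2d$. If $j>\tau$, the first coordinate of $z_j$ is at most $n+b$, so $t\le2\eps s$. In either case,
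\[
|(n,n)-v-(t,t+d)|\le C\eps s,\qquad L(0,v)\le\Lambda_{0,\tau}-\gR t+C\eps s .
\]
Lemma \ref{block}(ii) gives
\begin{equation}\label{var}
0\le L_n-\Lambda_{0,\tau}\le g(t,t+d)-\gR t+C\eps s.
\end{equation}
Since $g(t,t+d)\le\gamma t+d$, it follows that $s\le Cd$. Since $g(t,t+d)\le\gR t+\beta d$, we obtain \eqref{gain}.

The lower bound, \eqref{var} and $g(t,t+d)\le t$ give $t\ge\beta d-C\eps d$. This proves (a). For (b), take a geodesic through $z$. The point $z$ comes after $v$. Apply Lemma \ref{block}(ii) separately before and after $z$, and use $g\le\lambda_+$ on the first part. This gives
\[
L_n-\Lambda_{0,\tau}\le\beta d-(\lambda_+-g)((n,n)-z)+C\eps d,
\]
and (b) follows from the lower bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}

Put $W_{k,l}=\Lambda_{k,l}-\frac12\gR|z_l-z_k|$, and let $D_k$ be the difference of the coordinates of $z_k$. By Lemma \ref{pin}(a), $W$ is additive up to nonnegative errors with bounded second moments. As $EW_{0,k}/k\to0$, repeated doubling gives $-C\le EW_{0,k}\le0$.

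Split $kl$ ancestors into $l$ blocks of $k$, and merge neighboring blocks in pairs until one is left. The errors made in one round are independent, and their number decreases geometrically from round to round. After centering, $W_{0,kl}$ is therefore within $C\sqrt l$ in $L^2$ of the sum of the $l$ independent block variables. Let $l\to\infty$ and then $k\to\infty$. We find that $\Var W_{0,M}/M$ has a limit $\sigma_0^2$ and that $(W_{0,M},D_M)/\sqrt M$ has a Gaussian limit. Exchanging $X$ and $Y$ preserves $W$ and changes the sign of $D$. So the two limits are independent.

To see that $\sigma_0>0$, consider a block of $k$ ancestors, each of which gives the same letter to both sequences. This has positive probability. Given such a block, the mean of $W_{0,M}$ is at least $(1-\gR)k-2C$, which exceeds $EW_{0,M}+1$ for a large fixed $k$. The variance of $W_{0,M}$ is at least the sum, over disjoint blocks, of the variances of its conditional means. Hence it is at least $cM$.

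Take $M=\lfloor n/\mu-n^{2/3}\rfloor$. With probability tending to $1$, we have $M\le\tau\le M+2n^{2/3}$. By McDiarmid's inequality and Lemma \ref{pin}(a), both $W_{0,\tau}-W_{0,M}$ and $D_\tau-D_M$ are then $o_P(\sqrt n)$. Since $d=|D_\tau|$ and $|z_\tau|=2n-d$, \eqref{gain} yields
\[
L_n-\gR n=W_{0,M}-(\gR/2-\beta)|D_M|+o_P(\sqrt n).
\]
Here $\Var D_M\sim2(1-p)n$. This gives the limit law, with $\sigma^2=\sigma_0^2/\mu$.

Finally, with $M'=\lfloor n/\mu\rfloor$ we have $|L_n-\gR n|\le|W_{0,M'}|+2|z_{M'}-(n,n)|$. The right side has sub-Gaussian tails on the scale $\sqrt n$, so all moments converge.\qed

\section{Proofs of the tail bounds}\label{sec:tail}

\subsection{The key lemma}

The lemma concerns a random trajectory $q$ that may depend on all of a sequence of independent variables. It says that many of these variables can be altered, in a way that depends on the position of $q$, at a bounded cost. Write $\xi^t=(\xi_0,\ldots,\xi_t)$.

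\begin{lemma}\label{key}
There are absolute constants $\eta>0$ and $\ell_*$ such that the following holds for $\ell\ge\ell_*$. Let $\xi_0,\ldots,\xi_\ell$ be independent and finitely valued, and let $\xi_1,\ldots,\xi_\ell$ take each of their values with probability at least $\theta$. Let an event $A$ of positive probability, integers $q_0,\ldots,q_\ell$ and a set $G\subset\{1,\ldots,\ell\}$ be determined by $\xi^\ell$. Assume:
\begin{enumerate}
\item[(a)] there are maps $\psi_{t,s}$ with $q_t=\psi_{t,s}(q_s,\xi^s)$ for $t\le s$;
\item[(b)] on $A$, each $q_t$ lies in a set of at most $w$ integers determined by $\xi^t$;
\item[(c)] on $A$, we have $|G|\ge\ell/2$.
\end{enumerate}
Then, using extra randomness, one can construct a set $T\subset\{1,\ldots,\ell\}$ and labels $(\hat q_t)_{t\in T}$ with the following two properties. First,
\begin{equation}\label{many}
E\big[\,|T\cap G|\,\mathbf 1\{\hat q_t=q_t\text{ for all }t\in T\}\bigm|A\,\big]\ge\theta\ell^\eta w^{-48}.
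\end{equation}
Second, let $\chi_t$ be any maps into the set of values of $\xi_t$, and let $\xi'$ be obtained from $\xi^\ell$ by replacing $\xi_t$ with $\chi_t(\hat q_t,\xi^t)$ for $t\in T$. Then, for every set $\mathcal B$,
\begin{equation}\label{cheap}
P(\xi'\in\mathcal B)\le13\sqrt{P(\xi^\ell\in\mathcal B)}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The construction.} Let $\ell_k=1200^k$, and let $D$ be the largest integer with $\ell_{D+2}\le\sqrt\ell$. A \emph{node} of level $k$ is an interval $I=(s,s+2\ell_k]$. For $k\ge1$, its children are the $600$ nodes of level $k-1$ that tile its first half. The second half is never altered and serves only to look ahead. The root has level $D$, and its left end is uniform among the integers in $[\sqrt\ell,\ell-2\sqrt\ell]$.

To \emph{guess} a variable from some data means to sample it, with fresh randomness, from its conditional law under $P(\cdot\mid A)$ given those data. If the data have probability zero, the guess is arbitrary. Each node $I=(s,s+2\ell_k]$ makes two guesses:
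\begin{itemize}
\item $a_I$ is a guess of $q_{s-\ell_k}$ from $\xi^s$ and the assumption that the first guess of the parent is right (the root uses only $\xi^s$);
\item $b_I$ is a guess of $q_{s+\ell_k}$ from $\xi^{s+2\ell_k}$ and the assumption that $a_I$ is right.
\end{itemize}
Mark the nodes other than the root independently, with probability $1/300$. For a leaf $I=(s,s+2]$, set $\hat q_{s+1}=b_I$, and let $T_I$ be $\{s+1\}$ with probability $\theta$ and empty otherwise. A child $I'$ of $I$ is \emph{kept} if it is marked and $b_{I'}=\psi_{t',t}(b_I,\xi^t)$, where $t'$ and $t$ are the midpoints of $I'$ and $I$. Let $T_I$ be the union of the sets $T_{I'}$ of the kept children, and let $T$ be the set of the root.

\emph{Proof of \eqref{cheap}.} Let $I$ have left end $s$. Condition on $\xi^s$ and $a_I$, and alter the variables in $I$ at the times in $T_I$. Let $\varphi_I$ be the density of the result with respect to the product law. We show by induction that $\|\varphi_I\|_2^2\le\mathrm e^5$. For a leaf, $\varphi_I\le1+\theta\cdot\theta^{-1}=2$.

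For a fixed set $U$ of children of $I$, let $\varphi_U$ be the density obtained by altering at the times in $\bigcup_{I'\in U}T_{I'}$. This altered sequence is independent of the marks of the children. If $U$ is the set of kept children, then all its members are marked. Hence
\[
\varphi_I\le\sum_U300^{-|U|}\varphi_U .
\]
Write $\varphi_U$ as the product of the conditional densities of the successive children. The altered content of a child depends on no variable beyond its right end. So the factor of a child outside $U$ is $1$, as is that of the second half of $I$. The factor of a child in $U$ is a mixture of densities covered by the induction hypothesis, so its squared norm is at most $\mathrm e^5$. Integrating from right to left and using the Cauchy--Schwarz inequality, we get $\langle\varphi_U,\varphi_{U'}\rangle\le\mathrm e^{5|U\cap U'|}$. Therefore
\[
\|\varphi_I\|_2^2\le\Big(1+\frac2{300}+\frac{\mathrm e^5}{300^2}\Big)^{600}\le\mathrm e^5 .
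\]
At the root, the Cauchy--Schwarz inequality gives \eqref{cheap}.

\emph{Proof of \eqref{many}.} If the second guess of the root is right, then by (a) all labels in $T$ are right. Fix the place of a leaf in the tree. Given $\xi^\ell$ and the position of the root, let $\mathrm e^{-\Xi}$ be the probability that all guesses on the line from the root to this leaf are right. Under $P(\cdot\mid A)$, the mean of $\Xi$ is the sum of the conditional entropies of the guessed variables. This sum telescopes over the scales, much as in the entropy decrement argument of \cite{Tao}.

To see this, let $H[t,s]$ be the conditional entropy of $q_t$ given $\xi^s$ under $P(\cdot\mid A)$, for $t\le s$. By (a) and (b), it lies in $[0,\ln w]$ and decreases as the interval $[t,s]$ grows. By (a), for $u\le t\le s$,
\[
H(q_t\mid\xi^s,q_u)=H[t,s]-H[u,s].
\]
For each guess at level $k$, except the first guess of the root, the interval $[t,s]$ has length $\ell_k$, and $[u,s]$ has length at most $\ell_{k+2}$.

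Let $\bar H_k$ be the mean of $H[s_0,s_0+\ell_k]$, where $s_0$ is the left end of the root. A shift of $s_0$ by at most $\ell_D$ changes this mean by $O(\ell^{-1/2}\ln w)$. So, for large $\ell$,
\[
E[\Xi\mid A]\le\ln w+2\sum_{k=0}^D(\bar H_k-\bar H_{k+2})+O(D\ell^{-1/2}\ln w)\le6\ln w .
\]
By (c), the midpoint of the leaf is in $G$ with conditional probability at least $1/4$. By Markov's inequality, it is in $G$ and $\Xi\le48\ln w$ with conditional probability at least $1/8$.

The midpoint is in $T$ if all guesses on the line are right, the $D$ nodes below the root are marked, and the set of the leaf is nonempty. Summing over the $600^D$ leaves, we see that the left side of \eqref{many} is at least $\theta2^Dw^{-48}/8$. This proves \eqref{many}.
\end{proof}

\subsection{Words that end with free letters}

Both tail bounds follow from one proposition. Let $\sqrt n/2\le N\le n/(2K)$. Let $X$ be an i.i.d.\ word with law $\nu$ and length $n$. Let $Y^-$ be a random word of length $n-N$, which may depend on $X$ in any way. Let $Y$ be $Y^-$ followed by $N$ \emph{free} letters, which are i.i.d.\ with law $\nu$ and independent of $(X,Y^-)$. Let $\hat Y$ be $Y$ without its last letter.

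Given an integer $r$, call a word \emph{wide} if, against $X$, it has two optimal points more than $r$ apart in some row $j\in[n-N,n-N/2]$.

\begin{proposition}\label{free}
Let $\mathcal C\subset(1/K,K)$ be compact and let $c_1>0$. Assume that, with probability at least $1-1/n$, every optimal point $(i,n-N)$ for $(X,Y)$ has $(n-i)/N\in\mathcal C$. Let $S$ be an event determined by $(X,Y^-)$, with $P(S)\ge c_1$. There is $C_3=C_3(\nu,\mathcal C,c_1)$ such that, for large $n$ and $\ln n\le r\le n^{1/C_3}$,
\[
\varkappa:=P(S,\ Y\text{ is wide})+P(S,\ \hat Y\text{ is wide})\ge r^{-C_3}.
\]
\end{proposition}

We prove this in the next three subsections, assuming that $\varkappa<r^{-C_3}$. Take $\delta$ from Lemma \ref{edge}, and put
\[
\eps=\delta/12,\qquad\rho=r^4,\qquad w=4r^5,\qquad m=\lceil C_1\ln r\rceil,\qquad\ell=r^{C_2},\qquad B=\ell m\rho^4 .
\]
The integers $C_1,C_2,C_3$ are chosen large, in this order. Thus $N$ and $1/\varkappa$ exceed any power of $B$ that we need.

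For a word $y$ of length $n$, define $\pi_y$ as follows. Set $\pi_y(n)=n$. Going down, let $\pi_y(j-1)$ be the largest $i$ such that $(i,j-1)$ is on a geodesic from $0$ to $(\pi_y(j),j)$. The points $(\pi_y(j),j)$ lie on one geodesic. The part of $\pi_y$ below row $j$ is determined by $\pi_y(j)$, $X$ and $y_{(0,j]}$. Write $\pi=\pi_Y$.

\subsubsection{Rows where the path can be improved}

Let $i=\pi(j)$ and $i'=\pi(j+m)$. Call row $j$ \emph{rich} if $i+m\le n$ and replacing the word $Y_{(j,j+m]}$ by $X_{(i,i+m]}$
\begin{itemize}
\item raises its LCS with $X_{(i,i']}$ by at least $3\eps m$, and
\item raises its LCS with $X_I$ by at most $2\eps m$, for every interval $I\subset(i+m,i'+w]$.
\end{itemize}
In a rich row, $i'-i\ge3\eps m$.

\begin{lemma}\label{rich}
Call $j_0\in[n-N,n-\ell m]$ \emph{poor} if fewer than half of the rows $j_0+tm$, $0\le t<\ell$, are rich. The expected number of poor $j_0$ is at most $CNr^{-3}$.
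\end{lemma}

\begin{proof}
Outside an event of probability $2/n$, the direction assumption of Proposition \ref{free} holds, and so does \eqref{unif} in the free rows. We work on this event. In particular, $\pi\ge n-KN$ in the free rows.

Call a point $(i,j)$ \emph{atypical} if $|L(X_{(i,i+u]};Y_{(j,j+m]})-g(u,m)|>\eps m$ for some $u\le Km$. Call a position $i$ \emph{atypical} if $i>n-3w$, or if $L(X_{(a,a+u]};X_{(i,i+m]})>g(u,m)+\eps m$ for some $u\le Km$ and $a\in[i+m,i+2w]$. Since $g(u,m)=m$ for $u\ge Km$, typical points and positions satisfy the corresponding bounds for all $u$. By Lemma \ref{rate} and McDiarmid's inequality, for large $C_1$, a given point or position $i\le n-3w$ is atypical with probability at most $w^{-8}$.

Call row $j$ \emph{spoiled} if $\pi(j+m)>\pi(j)$, and either the position $\pi(j)$ is atypical or some point $(i,j)$ with $0\le i-\pi(j)\le2w$ is atypical. Each value of $\pi$ is taken in at most $m$ rows with $\pi(j+m)>\pi(j)$. So the mean number of spoiled rows of the first kind is at most $Cm(Nw^{-8}+w)$.

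Among the spoiled rows of the second kind, keep every $(3wm)$th. The values of $\pi$ in these rows are at least $3w$ apart. We obtain a chain of atypical points whose coordinates increase by at least $w$ and $m$. Along a fixed chain of this type the events are independent. The mean number of such chains with $k$ points is thus at most $\binom{KN+1}{k}^2w^{-8k}\le(CNw^{-4}/k)^{2k}$. The longest chain therefore has mean length at most $CNw^{-4}$. Altogether, the mean number of spoiled rows is at most $CNr^{-3}$. The same bound, with another $C$, holds for the number of $j_0$ for which more than $\eps\ell$ of the rows $j_0+tm$ are spoiled.

Let $\lambda\ge g$ be linear and touch $g$ at $(n-\pi(n-N),N)$. The \emph{loss} of a piece of $\pi$ is $\lambda$ of its displacement minus its score. Losses add up. By \eqref{unif}, the total loss in the free rows is at most $C\sqrt{N\ln n}$. A piece with at most $\ell m$ rows has loss at least $-C\sqrt{\ell m\ln n}$; if it is wider than $K\ell m$, its loss is nonnegative. Apply this to each residue class of $j_0$ modulo $\ell m$. The loss on $[j_0,j_0+\ell m]$ exceeds $\eps\ell m$ for at most $CN\sqrt{\ln n/(\ell m)}\le CNr^{-3}$ values of $j_0$.

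Take any $j_0$ not yet excluded, and cut $[j_0,j_0+\ell m]$ into $\ell$ pieces of $m$ rows. A piece that starts in a spoiled row has loss at least $-m$. Any other piece, of width $u$, has loss at least $(\lambda-g)(u,m)-\eps m$. So at most $3\eps\ell/\delta=\ell/4$ of the other pieces have $u/m$ satisfying \eqref{altA}. At least $\ell/2$ pieces are therefore unspoiled and satisfy \eqref{altB}.

Such a piece starts in a rich row. The replacement raises its score from at most $g(u,m)+\eps m$ to $u\wedge m\ge g(u,m)+\delta m$. Also $u<Km\le w$, so for each interval $I$ in the definition, the old LCS length is at least $g(|I|,m)-\eps m$ and the new one is at most $g(|I|,m)+\eps m$.
\end{proof}

\subsubsection{Sliding a block of letters}

Choose $o$ uniformly among the integers in $[n-N,n-N/2-B]$, and then $j_0$ uniformly in $[o,o+B/2]$, independently of the letters. The \emph{block} is $(o,o+B]$ and the \emph{window} is $[j_0,j_0+\ell m]$. Let $\Theta$ move the last letter of the block to its front. This map preserves the law of $Y$ given $(X,Y^-)$.

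Call $y$ \emph{stable} if no word $\Theta^sy$ is wide, and none becomes wide when one letter of the block is deleted. Stability is invariant under $\Theta$. Deleting any given free letter from $Y$ gives a word with the law of $\hat Y$. So, for each $o$,
\begin{equation}\label{unst}
P(S,\ Y\text{ is not stable})\le B^2\varkappa .
\end{equation}
Two applications of Lemma \ref{cross}(c) give the following.
\begin{quote}
$(*)$ If two stable words become equal when one letter of the block is deleted from each, then their paths differ by at most $3r$ in corresponding rows of the block.
\end{quote}

We follow the letters as they slide. For $0\le s\le\rho$ and $o\le j\le o+B-\rho$, put $Y^s=\Theta^sY$ and
\[
\pi^s(j)=\pi_{Y^s}(j+s),\qquad V_s^-(i,j)=L(X_{(0,i]};Y^s_{(0,j+s]}),\qquad V_s^+(i,j)=L(X_{(i,n]};Y^s_{(j+s,n]}).
\]
In these coordinates, every $\pi^s$ is a geodesic for the same letters $Y_{(o,o+B-\rho]}$. The function $V_s=V_s^-+V_s^+$ is the best score for $Y^s$ through a given point, and it is $1$-Lipschitz in $i$. If $Y$ is stable, then $|\pi^{s+1}-\pi^s|\le3r$ by $(*)$.

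For $s,s'\le\rho$, consider the functions $j\mapsto(V_s^\pm-V_{s'}^\pm)(\pi^{s'}(j),j)$. They take integer values in $[-\rho,\rho]$. They are monotone, because along $\pi^{s'}$ the function $V_{s'}^\pm$ changes by exactly the score of $\pi^{s'}$, while $V_s^\pm$ changes by at least as much. Call the window \emph{flat} if all these functions are constant on it. Together they have at most $C\rho^3$ jumps, so the window fails to be flat with probability at most $C\rho^3\ell m/B=C/\rho$. On a flat window, $V_s^-$ increases and $V_s^+$ decreases along any $\pi^{s'}$ by exactly the score of $\pi^{s'}$. In particular, $V_s$ is constant along $\pi^{s'}$.

Let $S'=S\cap\{Y\text{ is stable}\}$. By invariance under $\Theta$,
\[
E[\pi^\rho(j_0)-\pi^0(j_0);S']=E[\pi(j_0+\rho)-\pi(j_0);S'].
\]
Shifting $j_0$ by at most $\ell m$ changes its law by $o(1)$ in total variation. By Lemma \ref{rich} and \eqref{unst}, for each $t<\ell$, the probability that $S'$ holds and row $j_0+tm$ is rich is therefore at least $c_1/2-o(1)$. Hence the right side above is at least $\eps c_1\rho$. On $S'$, the difference on the left is at most $3r\rho$. So, with probability at least $c/r$, the event $S'$ holds and
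\begin{equation}\label{move}
\pi^\rho(j_0)-\pi^0(j_0)\ge\eps c_1\rho/2 .
\end{equation}
Let $A_0$ be the event that $S'$ and \eqref{move} hold, the window is flat and $j_0$ is not poor. We can now fix $o$ and $j_0$ so that $P(A_0)\ge c/r$.

\begin{lemma}\label{sep}
On $A_0$, for every $j$ in the window:
\begin{enumerate}
\item[(a)] $\pi^\rho(j)-\pi^0(j)\ge cr^3$;
\item[(b)] $\pi^0(j)$ lies in a set of at most $w^3$ integers determined by $\pi^0(j_0)$, $X$ and $Y_{(j_0,j]}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be the function of Lemma \ref{cross}(a) for the words $X$ and $Y_{(j_0,j]}$. Suppose that $a=\pi^s(j_0)$ and $a'=\pi^{s'}(j_0)$ satisfy $a'>a+r$. Put $i=\pi^s(j)$ and $i'=\pi^{s'}(j)$. We have
\[
F(a,i')\le V_s^-(i',j)-V_s^-(a,j_0),\qquad F(a',i)\le V_s^+(a',j_0)-V_s^+(i,j).
\]
This follows by concatenating paths, or from the Lipschitz property where $F$ is negative. Add the two inequalities and use flatness:
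\[
F(a,i')+F(a',i)\le F(a,i)+F(a',i')+V_s(a',j_0)-V_s(a,j_0).
\]
The last difference is negative, since $Y^s$ is not wide. So $F(a,\cdot)-F(a',\cdot)$ is strictly larger at $i$ than at $i'$. By Lemma \ref{cross}(a), it follows that $i<i'$, and that for some $a''\in[a,a')$ the function $F(a'',\cdot)-F(a''+1,\cdot)$ has its jump between $i$ and $i'$.

Take $s=0$ and $s'=\rho$. Both $a'-a$ and $i'-i$ are at most $w$, which proves (b). For (a), recall that $s\mapsto\pi^s(j_0)$ has steps at most $3r$. By \eqref{move}, we can pass from $\pi^0$ to $\pi^\rho$ through at least $c\rho/r$ of the paths $\pi^s$, each starting more than $r$ to the right of the previous one. We have just shown that these paths stay strictly ordered.
\end{proof}

\subsubsection{Proof of Proposition \ref{free}}

Put $j_t=j_0+tm$, $q_t=\pi^0(j_t)$ and $\xi_t=Y_{(j_{t-1},j_t]}$. Let $\xi_0$ consist of $X$ and all letters of $Y$ outside $(j_0,j_\ell]$. Let $G$ be the set of $t$ for which row $j_{t-1}$ is rich.

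We first fix $q_0$. Resample the letters of the window one at a time. Each of the resulting words has the law of $Y$. By \eqref{unst}, the probability that $S$ holds and one of them is not stable is at most $B^3\varkappa$. If all are stable, then by $(*)$ the path of the last word is within $3r\ell m$ of $q_0$ in row $j_0$. Fix the most favorable values of the new letters and of this difference. We obtain a function $a(\xi_0)$ such that
\[
A:=A_0\cap\{q_0=a(\xi_0)\}\quad\text{satisfies}\quad P(A)\ge c/(r^2\ell m).
\]

By Lemma \ref{sep}(b), Lemma \ref{key} applies with $w^3$ in place of $w$ and with $\theta=(\min\nu)^m$. Choose $C_2$ so large that $\theta\ell^\eta w^{-144}\ge2r$. By \eqref{many}, with probability at least $P(A)r/\ell$, the event $A$ holds, all labels are right and $|T\cap G|\ge r$.

For $t\in T$, the label and $\xi^t$ determine a putative value $i$ of $q_{t-1}$. They also determine whether row $j_{t-1}$ would then be rich. If so, replace $\xi_t$ by $X_{(i,i+m]}$. For $0\le k\le\ell m$, let $Y^{[k]}$ be the word obtained by making these changes only in the first $k$ letters of the window. By \eqref{cheap} and \eqref{unst},
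\[
P(S,\ \text{some }Y^{[k]}\text{ is not stable})\le13(\ell m+1)B\sqrt\varkappa<P(A)r/\ell,
\]
if $C_3$ is large. So there is an outcome in which $A$ holds, all labels are right, $|T\cap G|\ge r$ and every $Y^{[k]}$ is stable. Fix this outcome. Among the $Y^{[k]}$, let $\tilde Y$ be a word with exactly $r$ complete replacements and no partial one.

Define $\tilde\pi^s$ from $\tilde Y$ as $\pi^s$ was defined from $Y$. We pass from $Y$ to $\tilde Y$ through stable words, by at most $rm$ substitutions. By $(*)$,
\[
|\tilde\pi^s-\pi^s|\le3r^2m,\qquad|\tilde\pi^{s+1}-\tilde\pi^s|\le3r,\qquad|\tilde\pi^s-\pi^0|\le w .
\]
Let $\Delta(s)=\min_{0\le t\le\ell}(\tilde\pi^s(j_t)-q_t)$. By Lemma \ref{sep}(a), $\Delta(\rho)>m$. Let $s$ be the smallest index with $\Delta(s)>m$, and let $V$ be the constant value of $V_s$ along $\pi^0$ in the window. Following $\pi^0$ through the window collects all $r$ improvements, so
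\begin{equation}\label{low}
L(X;\Theta^s\tilde Y)\ge V+3\eps mr .
\end{equation}

On the other hand, $V_s(\tilde\pi^s(j_t),j_t)\le V+m+3r$ for some $t$. If $s>0$, this holds because $\Delta(s)\le m+3r$. If $s=0$, it holds because $V$ is the maximum of $V_0$. Between rows $j_{t-1}$ and $j_t$, the path $\tilde\pi^s$ uses an interval of $X$ inside $(q_{t-1}+m,q_t+w]$. By the definition of a rich row, undoing a replacement costs at most $2\eps m$ on this interval. Hence
\begin{equation}\label{up}
L(X;\Theta^s\tilde Y)\le V+m+3r+2\eps mr .
\end{equation}
Together, \eqref{low} and \eqref{up} give $\eps mr\le m+3r$. This is false for large $n$, since $r$ and $m$ tend to infinity.\qed

\subsection{Proof of Theorem \ref{thm:ind}}

Take $N=\lfloor n/(2K)\rfloor$, $Y^-=Y_{(0,n-N]}$ and $\lambda(u,v)=\gamma(u+v)/2$. On the event \eqref{unif}, every optimal point $z=(i,j)$ has $(\lambda-g)((n,n)-z)=O(\sqrt{n\ln n})$. If $n-j\ge N/3$, then $u=(n-i)/(n-j)$ violates \eqref{altA}, so it satisfies \eqref{altB}. Thus there is a compact $\mathcal C\subset(1/K,K)$ such that, with probability $1-O(n^{-2})$,
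\begin{equation}\label{dir}
\frac{n-i}{n-j}\in\mathcal C\qquad\text{for all optimal }(i,j)\text{ with }N/3\le n-j\le N .
\end{equation}

The word $\hat Y$ is one letter too short, and we restore its length with a letter that has no effect. For $e\in\mathcal A$, let
\[
S_e:=\{L(X;eY^-)=L(X;Y^-)\}.
\]
By concavity of $f$,
\[
\sum_e\nu(e)P(S_e^c)=f(n,n-N+1)-f(n,n-N)\le\frac{f(n,n-N)}{n-N}\le g(4/3,1)<1 .
\]
So $P(S_e)\ge c$ for some $e$. Apply Proposition \ref{free} with $S=S_e$.

On $S_e$, Lemma \ref{cross}(b) shows that $e\hat Y$ and $\hat Y$ have the same optimal points in the free rows, up to a shift by one row. The pair $(X,e\hat Y)$ has the law of $(X,Y)$ given $Y_1=e$. In both cases of the proposition, therefore, with probability at least $cr^{-C_3}$ the pair $(X,Y)$ has two optimal points more than $r$ apart in a row $j$ with $N/3\le n-j\le N$.

This probability is at least $c/n$. So we may also require \eqref{dir}, and the hypothesis of Lemma \ref{haus} on the letters, with $M=\lceil C\ln n\rceil$. By \eqref{dir}, the first coordinates of the two points lie in $[n/2,n-cN]$, and $n\alpha_n+M=o(N)$. Use all this with $\lceil r^3\rceil$ in place of $r$. Lemma \ref{haus} then gives $h_o\ge r^3/(4M)>r$ with probability at least $r^{-C}$.\qed

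\subsection{Proof of Theorem \ref{thm:rel}}

Take $N=\lfloor\sqrt n\rfloor$ and $Y^-=Y_{(0,n-N]}$. Let $\mathcal E$ be the event that $z_\tau=(n,n-d)$ with $2N+1\le d\le3N$. It is determined by $\Gamma$, and $P(\mathcal E)\ge c$ by the central limit theorem. Given $\mathcal E$, the word $X$ is i.i.d.\ and the last $N$ letters of $Y$ are free.

Apply Proposition \ref{end}(b) with a small $\eps$, and Lemma \ref{edge} with $\lambda_+$. Outside an event of probability $O(n^{-2})$, \eqref{dir} holds for a suitable $\mathcal C$ whenever $z_\tau=(n,n-d)$ and $2N\le d\le3N$. So the direction assumption of Proposition \ref{free} holds under $P(\cdot\mid\mathcal E)$.

Call two letters $0$ and $1$. We claim that $P(S_0\mid\mathcal E)\ge c$. With a positive probability that depends only on $J$, the first $J$ ancestors survive in both sequences and spell $\omega=10^{J-1}$ in both. The later ancestors form an independent copy of the model. Given this beginning, $\mathcal E$ has probability at least $c$ for large $n$, with $c$ independent of $J$. Fix $J$ so large that the variable $R_0$ of the copy exceeds $J$ with probability less than $c/2$. It suffices to show that these three events, namely the beginning $\omega$, $\mathcal E$ and $R_0\le J$, imply $S_0$.

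Let $x$ and $y$ be the words between $z_J$ and $z_\tau$, and let $\Lambda=L(x;y)$. Then $X=\omega x$ and $L(\omega x;\omega y)=J+\Lambda$. Suppose that $\omega x$ and $0\omega y$ have an alignment of length $J+\Lambda+1$. It must match the new $0$, so it skips the first letter of $\omega x$. There are two cases.
\begin{itemize}
\item It also skips the $1$ in $0\omega$. Then its length is at most $L(0^{J-1}x;0^Jy)\le J+\Lambda$, a contradiction.
\item It matches that $1$, necessarily with a letter of $x$. Then $L(x;\omega y)\ge J+\Lambda$. This requires all $J$ letters of $\omega$ to be matched, so the first $J$ letters of $x$ can be removed without lowering $L(x;y)$. This contradicts Lemma \ref{pin}(b).
\end{itemize}
Hence $L(X;0\omega y)=L(X;\omega y)$. Since $Y^-$ extends $\omega y$, Lemma \ref{cross}(b) gives $S_0$. This proves the claim.

Apply Proposition \ref{free} under $P(\cdot\mid\mathcal E)$, with $S=S_0$. The pair $(X,0\hat Y)$ arises in the model when a new first ancestor gives the letter $0$ to $Y$ and nothing to $X$. This has a fixed positive probability, and it lowers $d$ by one. As in the previous proof, with probability at least $cr^{-C_3}$, \eqref{dir} holds and there are two optimal points more than $r$ apart in a row $j$ with $N/3\le n-j\le N$. Again $n\alpha_n=o(N)$, so Lemma \ref{haus} finishes the proof in the same way.\qed

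\end{document}
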